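# The Caution That Incomplete Data Require: Limits to Improving the Naive Credal Classifier 2 Under Separable Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive credal classifier 2 (NCC2) copes with an unknown missingness process by considering every completion of the learning set. This paper asks how much of the resulting indeterminacy can be removed without losing reliability. We assume that the naive hypothesis holds, with all feature chances at least $\tau>0$. We also assume that the process that actually generated the data is independent and identically distributed across units and *separable*, that is, a mixture of processes acting on each feature independently. The classifier is not told this. Separable processes include every process that is missing completely at random, and many non-ignorable ones.

We show that inequalities on boxes then describe the naive models compatible with the data, up to a factor that does not depend on the number $k$ of features. For missing values the factor is $\tau$, which is optimal up to $O(\log(1/\tau))$. For set-based observations we obtain a smaller factor, still independent of $k$. If every value is reported exactly with probability bounded away from zero, this gives a lower bound on the caution of every reliable dominance test, at every sample size. An explicit test attains the bound up to a constant in the large-sample limit. With missing values, NCC2 is optimal in that limit exactly when the manifest features are independent given the class. Under separability it loses at most a factor $k$, and this is tight. An example shows that the description by boxes fails without separability.

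**Keywords:** naive credal classifier, missing values, set-based observations, partial identification, lower bounds, spread measures

## 1. Introduction

When a classifier declines to choose between two classes, does the reason lie in the data or in the classifier?

Consider the *naive credal classifier 2* (NCC2) of Corani and Zaffalon (2008), which specializes the conservative inference rule (Zaffalon, 2005; Zaffalon and Miranda, 2009). When the *missingness process* (MP) is unknown, NCC2 drops a class only if another class beats it under all completions of the data. Corani and Zaffalon find this too cautious in some experiments, and attribute the excess to the simplicity of the MPs they simulate. Their remedies include supplying more knowledge, for instance through set-based observations. They do not determine how much caution could be removed with no further knowledge.

Some of it should be removable. Suppose that 5% of the records are entirely blank. The least favorable completion fills all blank records of a class with one feature vector. With many features, a naive model would hardly ever generate such a sample. Hence the naive hypothesis itself rules out some completions. Neither NCC2 nor the related procedures of Ramoni and Sebastiani (2001) and Bian et al. (2024) use this fact.

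The models that cannot be ruled out form the *identified set* (Manski, 2003). Artstein (1983) describes it exactly, by one inequality for each set of feature vectors; see also Theorem 3 of Ma et al. (2024). With $k$ binary features there are $2^{2^k}$ inequalities. Core-determining classes remove the redundant ones (Galichon and Henry, 2011), but do not by themselves say how large the identified set is. For censored product distributions, Chen et al. (2026, Proposition 4) note that coordinate-wise bounds can be loose, and that they are exact when the mechanism factorizes.

For Gaussian data, a sharp contrast is known between blank records (Ma et al., 2024; Verchand et al., 2026; Diakonikolas et al., 2026) and records with individual entries missing (Caramanis et al., 2026). Those results give worst-case rates over a contamination class. We seek instead the answer for each given MP, however its missing entries are correlated. We know of no earlier result that gives it up to a factor independent of the dimension.

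We obtain such a result when the naive model is correct, its feature chances are at least $\tau$, and the actual MP is *separable*. These terms are defined in Section 2. In Section 3 we keep only Artstein's inequalities on boxes. We prove that any naive model satisfying them, once shrunk toward the truth by a constant factor, reproduces the law of the observed data *exactly* under some MP. This gives the lower bound. We then determine when NCC2 is asymptotically optimal and how far from optimal it can be. Section 4 gives examples that mark the limits of these results.

The proof uses a recent advance in combinatorics. Building on Li (2026), Fang and Wang (2026) proved a conjecture of Talagrand (2010): a thinned spread set is stochastically dominated by a product measure. Their theorem concerns increasing events of binary variables. Our problem involves arbitrary events, arbitrary finite alphabets and value-dependent coarsening. The new step is an order-preserving encoding that reduces the second problem to the first. It is given in Appendix A, and the remaining proofs are in Appendix B.

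## 2. Setup

There is a finite set $\mathcal C$ of at least two classes. Feature $j\in\{1,\dots,k\}$ takes values in a finite set $\mathcal A_j$ with at least two elements. Let $\mathcal X:=\prod_j\mathcal A_j$. A *box* is a product of non-empty sets $B_j\subseteq\mathcal A_j$.

A *naive model* consists of class chances $\pi(c)$ and product laws $P^c=\bigotimes_jP^c_j$ on $\mathcal X$. The $N$ latent units $(C,X)$ are independent and identically distributed (IID) according to such a model. For each unit we see $C$ and a manifest box $O=\prod_jO_j$ that contains $X$. We speak of *missing values* when each $O_j$ is a singleton or all of $\mathcal A_j$. In general we speak of *set-based observations*.

An MP is any randomized map from the latent learning set to such a manifest one. It need not treat the units independently or identically. Classifiers will have to be reliable against all MPs.

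We evaluate classifiers at a *true* model and MP, about which the following is assumed throughout:

- $\pi(c)>0$ and $P^c_j(a)\ge\tau>0$ for all $c,j,a$;
- the true MP is IID across units;
- $\rho:=\min_{c,j,a}\Pr(O_j=\{a\}\mid X_j=a,C=c)$ is positive.

The true MP is *separable* if, conditionally on each class, there is a finite-valued hidden variable $H$ with two properties. First, $H$ is independent of $X$. Second, given $(H,X)$, the sets $O_j$ are independent, and the law of $O_j$ depends only on $(H,X_j)$. The number of values of $H$ is unrestricted.

Every process that is *missing completely at random* (MCAR) is separable: let $H$ be the pattern of missing entries. So are the two MPs used for the main experiments of Corani and Zaffalon (2008, Section 4.1). Another example is a panel of instruments with correlated random detection limits. A process that hides one feature because of the value of another is not separable.

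### 2.1 Three Sets of Models

Define
$$\mathrm{Bel}^c(D):=\Pr(O\subseteq D\mid C=c),\qquad \mathrm{Bel}^c_j(F):=\Pr(O_j\subseteq F\mid C=c).$$
We omit $c$ when it is fixed. We use the finite case of Artstein's (1983) theorem: *a law $R$ on $\mathcal X$ is the law of some $X'$, jointly distributed with $O$ and satisfying $X'\in O$ almost surely, if and only if*
$$R(D)\ge\mathrm{Bel}(D)\tag{1}$$
*for every $D\subseteq\mathcal X$.*

For each class, consider three sets of *product* laws $R$:

- the *identified set* $\mathcal I$, for which (1) holds for all $D$;
- the *box set* $\mathcal B$, for which (1) holds for all boxes;
- the *marginal set* $\mathcal N$, for which (1) holds for the boxes that restrict one feature only.

These sets are compact, and $P\in\mathcal I\subseteq\mathcal B\subseteq\mathcal N$.

Fix distinct classes $c',c''$. The *margin* of $x\in\mathcal X$ is
$$m(x):=\ln\frac{\pi(c')P^{c'}(x)}{\pi(c'')P^{c''}(x)}.$$
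For $\mathcal S\in\{\mathcal I,\mathcal B,\mathcal N\}$, the *caution* of $\mathcal S$ is
$$\gamma_{\mathcal S}(x):=\max_{R\in\mathcal S^{c'}}\ln\frac{P^{c'}(x)}{R(x)}+\max_{R\in\mathcal S^{c''}}\ln\frac{R(x)}{P^{c''}(x)}.\tag{2}$$
Both terms are non-negative, and they are finite because $\rho>0$. Class $c'$ beats $c''$ at $x$ in all the models of $\mathcal S$ exactly when $m(x)>\gamma_{\mathcal S}(x)$.

Let $o$ be the box observed for the instance to classify. Suppose there are missing values only, and that every feature is declared subject to an unknown MP. By the law of large numbers, the dominance ratio of NCC2 (Corani and Zaffalon, 2008, Theorem 6 and Problem 8) converges almost surely to
$$\min_{x\in o}\frac{\pi(c')}{\pi(c'')}\prod_j\frac{\Pr(O_j=\{x_j\}\mid c')}{\Pr(x_j\in O_j\mid c'')}=\min_{x\in o}e^{m(x)-\gamma_{\mathcal N}(x)}.$$
Thus $\gamma_{\mathcal N}$ is the large-sample caution of NCC2.

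### 2.2 Reliable Dominance Tests

A *test* for $(c',c'',o)$ reads the manifest learning set and may declare that $c'$ dominates $c''$. It is *$\delta$-reliable* if it declares dominance with probability at most $\delta$ whenever
$$\pi(c')P^{c'}(x)\le\pi(c'')P^{c''}(x)\quad\text{for some }x\in o.\tag{3}$$
This is required for every naive model and every MP. It is a frequentist requirement, distinct from the coherence argument behind the conservative inference rule.

Let $\mathcal F$ be the family of all boxes, or that of all subsets of $\mathcal X$. Let $n(c,D)$ count the units of class $c$ whose manifest box lies in $D$. Retain the naive models $(\tilde\pi,\tilde P)$ such that
$$\tilde\pi(c)\tilde P^c(D)\ge\frac{n(c,D)}N-\sqrt{\frac{\ln(|\mathcal C||\mathcal F|/\delta)}{2N}}\qquad(c\in\mathcal C,\ D\in\mathcal F).\tag{4}$$
Declare dominance if no retained model satisfies (3). We call the two resulting tests the *box test* and the *full test*.

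**Lemma 1** *Let $0<\delta<1$.*

*(a) If $m(x)\le\gamma_{\mathcal I}(x)$ for some $x\in o$, then every $\delta$-reliable test declares dominance with probability at most $\delta$, for every $N$.*

*(b) The box test and the full test are $\delta$-reliable for every $N$. If $m(x)>\gamma_{\mathcal B}(x)$ for all $x\in o$, the box test declares dominance with probability tending to one as $N\to\infty$. The same holds for the full test, with $\gamma_{\mathcal I}$ in place of $\gamma_{\mathcal B}$.*

This lemma is a standard partial-identification argument. It shows that $\gamma_{\mathcal I}$ is the unavoidable caution. The problem is to find how large $\gamma_{\mathcal I}$ is.

## 3. Bounding the Unavoidable Caution

We first compare the sets $\mathcal B$ and $\mathcal I$, and then their cautions. Finally we turn to NCC2.

### 3.1 Boxes Determine the Identified Set up to a Constant

Define $\eta$ according to the type of observation.

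- With missing values, $\eta:=\tau$.
- With set-based observations, choose a graph on each $\mathcal A_j$ in which $O_j$ is always connected. If each graph has at most $M$ non-empty connected vertex sets, then $\eta:=\tau/(4M)$.

Suppose each feature has at most $q$ values. Complete graphs allow arbitrary observations, with $M\le2^q$. Paths allow intervals of an ordinal feature, with $M\le q(q+1)/2$. The coarsening in the eucalyptus experiment of Corani and Zaffalon (2008) uses an interval. In no case does $\eta$ depend on $k$ or on $H$.

**Theorem 2** *Assume that the true MP is separable, and fix a class. For every $R\in\mathcal B$,*
$$S:=\bigotimes_{j=1}^k\big[(1-\eta)P_j+\eta R_j\big]\in\mathcal I.\tag{5}$$

Identifying a product law with its vector of marginals, we therefore have
$$P+\eta(\mathcal B-P)\ \subseteq\ \mathcal I\ \subseteq\ \mathcal B.$$

Theorem 2 says that the incomplete records can be completed so that all $k$ marginals move at once and the features remain exactly independent. Filling the entries independently does not achieve this in general, because the completed features inherit the correlation of the missing entries.

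### 3.2 The Lower Bound

**Theorem 3** *If the true MP is separable, then for every $x$,*
$$\rho\eta\,\gamma_{\mathcal B}(x)\le\gamma_{\mathcal I}(x)\le\gamma_{\mathcal B}(x).$$
*In particular, if $m(x)\le\rho\eta\,\gamma_{\mathcal B}(x)$ for some $x\in o$, no $\delta$-reliable test declares dominance with probability above $\delta$, whatever its sample size or running time.*

The lower bound also applies to tests that must be reliable over a larger family than the naive models.

Under MCAR the answer reduces to one linear program.

**Corollary 4** *Suppose there are missing values only, and the set $J$ of observed features is independent of $(C,X)$. With the convention $-\ln0=\infty$, let*
$$w:=\max\Big\{\sum_jy_j:\ y\ge0,\ \sum_{j\in T}y_j\le-\ln\Pr(T\subseteq J)\text{ for all }T\subseteq\{1,\dots,k\}\Big\}.$$
*Then, for every $x$,*
$$\rho\tau\,w\le\gamma_{\mathcal I}(x)\le\gamma_{\mathcal B}(x)\le w/\tau.$$

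For example, suppose the features form $b$ blocks, each independently blanked with probability $\varepsilon$. Then $w=b\ln\frac1{1-\varepsilon}$, whatever the block sizes. NCC2 uses only the constraints with $|T|=1$, and its caution is at least $k\ln\frac1{1-\varepsilon}$.

### 3.3 How Far NCC2 Can Be Improved

**Theorem 5** *Suppose there are missing values only.*

*(a) The equality $\gamma_{\mathcal N}=\gamma_{\mathcal I}$ holds for all $x$ and all ordered pairs of classes if and only if $O_1,\dots,O_k$ are independent given the class. Separability is not needed for this part.*

*(b) If the true MP is separable, then $\gamma_{\mathcal N}(x)\le k\,\gamma_{\mathcal I}(x)$ for all $x$. No smaller factor works for all such models and MPs, even under MCAR.*

Processes that act on each feature independently are the ones for which Corani and Zaffalon observed an excess of caution. Under the naive hypothesis, part (a) shows that the large-sample caution they cause through the learning set cannot be reduced at all. Improvement is possible only when the manifest features are dependent within some class.

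## 4. Examples

### 4.1 Two Processes That NCC2 Cannot Tell Apart

Take two equally likely classes and an even number $k$ of binary features. Each feature equals 1 with chance $0.525$ in one class and $0.475$ in the other. The instances to classify are complete. The first MP hides each entry of the learning set independently with probability $0.05$. The second blanks each whole record with probability $0.05$.

Under either MP, the two intervals that NCC2 assigns to a feature value converge to $[0.49875,0.54875]$ and $[0.45125,0.50125]$. They overlap, so NCC2 is eventually indeterminate on every instance.

Under the first MP this is unavoidable. By Theorem 5(a) and Lemma 1(a), a classifier built from two $\delta$-reliable tests is determinate on any given instance with probability at most $2\delta$.

Under the second MP, Corollary 4 gives $\gamma_{\mathcal B}\le\ln(1/0.95)/0.475<0.11$. Unless $x$ has exactly $k/2$ ones, $|m(x)|\ge2\ln(21/19)>0.2$. The exception has probability at most $\binom{k}{k/2}2^{-k}\le k^{-1/2}$. Box tests therefore have limiting determinacy at least $1-k^{-1/2}$, against zero for NCC2.

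### 4.2 The Constant Is Nearly Optimal

**Proposition 6** *Let $0<\tau\le1/2$. If (5) holds for all $k$, all binary models with feature chances at least $\tau$, and all MCAR processes, then*
$$\eta\le\frac{\tau\ln(1/\tau)}{1-\tau}.$$

For $\tau=1/2$, the best constant thus lies between $1/2$ and $\ln2$. In particular, boxes do not describe the identified set exactly.

### 4.3 An MP Acting on Joint Values

Take $k\ge4$ uniform binary features and $0<\varepsilon<1$. Records of class $c'$ are complete. In a record of class $c''$, the MP first protects one of the zeros, chosen uniformly, if there is any. It then hides each unprotected entry independently with probability $\varepsilon$. Write $\mathbf 1$ for the all-ones vector.

**Proposition 7** *For this MP, $\gamma_{\mathcal I}(\mathbf 1)=0$, whereas $\gamma_{\mathcal N}(\mathbf 1)\ge\gamma_{\mathcal B}(\mathbf 1)\ge k\ln(1+\varepsilon/2)$. Moreover, (5) fails in class $c''$ for every $\eta\in(0,1]$.*

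Separability therefore cannot be dropped from Theorems 2, 3 and 5(b).

### 4.4 The Gain May Need Very Large Samples

Let $0<p,\varepsilon<1$. Consider the MCAR process that leaves a record intact with probability $p$, and otherwise hides its entries independently with probability $\varepsilon$. Put $\lambda:=k\ln\frac1{1-\varepsilon}$.

**Proposition 8** *For this MP, $\gamma_{\mathcal B}\le\tau^{-1}\ln(1/p)$. Yet if $m(x)\le\lambda$ for some $x\in o$, every $\delta$-reliable test declares dominance with probability at most $\delta+Np$.*

With $p=e^{-\tau\lambda/2}$, margins in $(\lambda/2,\lambda]$ are certified in the limit, but every reliable test needs a sample exponential in $k$ to certify them. The convergence in Lemma 1(b) therefore cannot, in general, take place at polynomial sample sizes.

## 5. Conclusions

Under the naive hypothesis and a separable MP, box inequalities determine the caution that reliability requires. The factor lost depends on $\tau$, $\rho$ and the type of observation, but not on the number of features. For missing values, this shows exactly when NCC2 is asymptotically optimal, and that its worst-case loss is a factor $k$.

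The improvement over NCC2 relies on the naive hypothesis being correct, whereas the lower bounds survive any enlargement of the model. The box test has exponentially many constraints, and we do not claim that it is efficient.

Two questions about the constants remain open. For missing values, a factor of order $\ln(1/\tau)$ separates Theorem 2 from Proposition 6. For arbitrary set-based observations, we do not know whether the exponential dependence on the number of values per feature is necessary.

## Appendix A. From Arbitrary Events to Increasing Events

For $p\in[0,1]^k$, let $\mu_p$ be the law of independent bits with means $p_j$. Given $\alpha\in(0,1)$, put
$$\beta(\kappa):=\frac{\alpha\kappa}{1-\alpha+\alpha\kappa}.$$

The next lemma is Theorem 1.2 of Fang and Wang (2026), with parameters that may vary across coordinates. The argument is theirs and rests on Li (2026). We include it to cover this variant, using auxiliary variables as in Park and Talagrand (2026).

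**Lemma 9** *Let $r$ be a random vector in $[0,1]^k$ and let $\kappa_j\in(0,1]$. Suppose that $\mathbb E\prod_{j\in T}r_j\le\prod_{j\in T}\kappa_j$ for all $T$. Put $\beta_j:=\beta(\kappa_j)$. Then $\mathbb E\,\mu_{\alpha r}(\mathcal U)\le\mu_\beta(\mathcal U)$ for every increasing $\mathcal U\subseteq\{0,1\}^k$.*

**Proof** Write the multilinear extension of the indicator of $\mathcal U$ as
$$f(z)=\sum_Tf_T\prod_{j\in T}(z_j-\beta_j).$$
Orthogonality under $\mu_\beta$ gives $\mu_\beta(\mathcal U)=\sum_Tf_T^2\prod_{j\in T}\beta_j(1-\beta_j)$.

Given $r$, take independent variables $Z_j$ with values $1$, $(\beta_j-\alpha)/(1-\alpha)$ and $\beta_j$. Their probabilities are $\alpha r_j$, $(1-\alpha)r_j$ and $1-r_j$, respectively. Then $Z_j$ has mean $\beta_j$ and variance
$$r_j\frac{\alpha(1-\beta_j)^2}{1-\alpha}=\frac{r_j}{\kappa_j}\beta_j(1-\beta_j).$$
The indicator vector of $\{j:Z_j=1\}$ has law $\mu_{\alpha r}$. If it belongs to $\mathcal U$, then $f(Z)=1$. Indeed, fixing those coordinates to 1 leaves a multilinear polynomial that equals 1 at every vertex, hence everywhere. Therefore
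$$\mu_{\alpha r}(\mathcal U)\le\mathbb E[f(Z)^2\mid r]=\sum_Tf_T^2\prod_{j\in T}\frac{r_j}{\kappa_j}\beta_j(1-\beta_j).$$
Taking expectations completes the proof. ■

Now fix a class, a separable MP and a law $R\in\mathcal B$. All its marginal chances are positive, since $R_j(a)\ge\mathrm{Bel}_j(\{a\})\ge\rho P_j(a)$. Let
$$\mathrm{Bel}_{j,h}(F):=\Pr(O_j\subseteq F\mid H=h).$$
For non-empty $B\subseteq\mathcal A_j$, define
$$r_{j,h}(B):=\frac{\mathrm{Bel}_{j,h}(B)}{P_j(B)},\qquad\kappa_j(B):=\min\Big\{1,\frac{R_j(B)}{P_j(B)}\Big\}.$$
We have $r_{j,h}\le1$, because $X_j\in O_j$ and $X_j$ is independent of $H$.

For any $T$ and any non-empty sets $B_j$,
$$\mathbb E\prod_{j\in T}r_{j,H}(B_j)\le\prod_{j\in T}\kappa_j(B_j).\tag{6}$$
To see this, discard the indices with $\kappa_j(B_j)=1$, which can only increase the left side. The $O_j$ are independent given $H$. The remaining expectation is thus $\mathrm{Bel}(B)/P(B)$, where the box $B$ has sides $B_j$ at the remaining indices and full sides elsewhere. Since $R\in\mathcal B$, this is at most $R(B)/P(B)$, which is the right side of (6).

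An *encoding* of feature $j$ consists of three objects:

- a random variable $V_j$ with values in a space $\mathcal V_j$;
- a non-empty set $b_j(v)\subseteq\mathcal A_j$ depending measurably on $v$;
- a map $\Gamma_j$ from subsets of $\mathcal A_j$ to events of $\Omega_j:=\mathcal V_j\times\{0,1\}$.

We put laws $\nu_{j,h}$ and $\nu'_j$ on the pairs $(v,\xi)\in\Omega_j$. Under both, $v$ has the law of $V_j$. Given $v$, the bit $\xi$ has mean $\alpha r_{j,h}(b_j(v))$ under $\nu_{j,h}$, and mean $\beta(\kappa_j(b_j(v)))$ under $\nu'_j$.

The encoding is *valid for* a law $S_j$ on $\mathcal A_j$ if the following hold for all $F,F'\subseteq\mathcal A_j$ and all $h$:

- **(E1)** $F\subseteq F'$ implies $\Gamma_jF\subseteq\Gamma_jF'$, and $(v,0)\in\Gamma_jF$ implies $(v,1)\in\Gamma_jF$;
- **(E2)** $\nu_{j,h}(\Gamma_jF)\ge\mathrm{Bel}_{j,h}(F)$;
- **(E3)** $\nu'_j(\Gamma_jF)\le S_j(F)$.

Each condition concerns one feature only. The next lemma combines them by replacing one coordinate at a time, in the manner of compression arguments (e.g., Bollobás and Leader, 1991).

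**Lemma 10** *If every feature $j$ has an encoding valid for $S_j$, then $S:=\bigotimes_jS_j\in\mathcal I$.*

**Proof** Fix $D\subseteq\mathcal X$. A *$j$-fiber* of a subset of a product space is its section along coordinate $j$, with the other coordinates fixed. Put $D^0:=D$. Obtain
$$D^j\subseteq\Omega_1\times\dots\times\Omega_j\times\mathcal A_{j+1}\times\dots\times\mathcal A_k$$
from $D^{j-1}$ by replacing every $j$-fiber $F$ with $\Gamma_jF$. These sets are measurable, since only finitely many fibers are possible.

*Step 1.* By (E3) and Fubini's theorem, the measure of $D^j$ under $\nu'_1\otimes\dots\otimes\nu'_j\otimes S_{j+1}\otimes\dots\otimes S_k$ does not increase with $j$. Thus
$$\Big(\bigotimes_j\nu'_j\Big)(D^k)\le S(D).\tag{7}$$

*Step 2.* Fix $h$. Draw each $\omega_j$ from $\nu_{j,h}$ and each $O_j$ from its law given $H=h$, all independently. Put
$$Y^j:=\{\omega_1\}\times\dots\times\{\omega_j\}\times O_{j+1}\times\dots\times O_k.$$
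Condition on all the factors except the $j$-th. Let $F$ be the intersection of the $j$-fibers of $D^{j-1}$ over the points in the product of those factors.

The event $Y^{j-1}\subseteq D^{j-1}$ is then the event $O_j\subseteq F$, which has probability $\mathrm{Bel}_{j,h}(F)$. By (E1), $\Gamma_jF$ is contained in each of the corresponding fibers of $D^j$. So $\omega_j\in\Gamma_jF$ implies $Y^j\subseteq D^j$. By (E2),
$$\Pr(Y^{j-1}\subseteq D^{j-1})\le\Pr(Y^j\subseteq D^j).$$
Chaining these inequalities and averaging over $H$ gives
$$\mathrm{Bel}(D)\le\mathbb E\Big(\bigotimes_j\nu_{j,H}\Big)(D^k).\tag{8}$$

*Step 3.* The set $D^j$ is increasing in the bits $\xi_1,\dots,\xi_j$. For $\xi_j$ this is the second part of (E1). For $i<j$, raising $\xi_i$ can only enlarge a $j$-fiber of $D^{j-1}$, by induction. By the first part of (E1), it can then only enlarge the corresponding fiber of $D^j$.

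*Step 4.* Fix $v=(v_1,\dots,v_k)$. By Step 3, the section of $D^k$ at $v$ is an increasing subset of $\{0,1\}^k$. By (6), Lemma 9 applies to it with $r_j=r_{j,H}(b_j(v_j))$ and $\kappa_j=\kappa_j(b_j(v_j))$. The law of $v$ is the same under all our measures. Integrating over $v$ therefore bounds the right side of (8) by the left side of (7). Hence $\mathrm{Bel}(D)\le S(D)$. ■

## Appendix B. Proofs

**Proof [Lemma 1]** (a) Replace $P^{c'}$ and $P^{c''}$ by maximizers in (2) for $\mathcal I$. Keep $\pi$ and the other classes. The new naive model has margin $m(x)-\gamma_{\mathcal I}(x)\le0$, so it satisfies (3).

In each class, Artstein's theorem couples the new latent vector $X'$ with $O$ so that $X'\in O$. The conditional law of $O$ given $(C,X')$ defines an IID MP. Under the new model and this MP, the manifest learning set has exactly its true law. Reliability gives the claim.

(b) Under any MP, $n(c,D)$ is at most the number of latent units with $C=c$ and $X\in D$. That number is binomial. By Hoeffding's inequality and a union bound, the generating model satisfies (4) with probability at least $1-\delta$. This proves reliability.

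Under the true MP, almost surely $n(c,D)/N\to\pi(c)\mathrm{Bel}^c(D)$ for all $c,D$. On this event, suppose the box test fails to declare dominance for infinitely many $N$. By compactness, some sequence of retained models converges, with all its members satisfying the inequality in (3) at the same $x\in o$. Call the limit $(\tilde\pi,\tilde P)$.

Taking $D=\mathcal X$ in (4) gives $\tilde\pi\ge\pi$, and hence $\tilde\pi=\pi$. The other constraints give $\tilde P^c\in\mathcal B^c$. Passing to the limit in (3) yields $m(x)\le\gamma_{\mathcal B}(x)$, contrary to the hypothesis. The argument for the full test is identical. ■

**Proof [Theorem 2]** By Lemma 10, it suffices to give each feature an encoding valid for $(1-\eta)P_j+\eta R_j$. We omit the index $j$ and write $t_+:=\max\{t,0\}$.

*Missing values.* Set $\alpha:=1-\tau$ and
$$\Delta:=\sum_a(P(a)-R(a))_+=\sum_a(R(a)-P(a))_+.$$
Let $G(a):=(R(a)-P(a))_+/\Delta$, or $G:=P$ if $\Delta=0$. Let $W:=(P-\tau G)/\alpha$. This is a probability law, because $P(a)\ge\tau$.

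Take $V=(a,a',u)$ with independent components: $a\sim W$, $a'\sim G$, and $u$ uniform on $[0,1]$. Put $b(V):=\{a\}$ and
$$\Gamma F:=\{a\in F,\ a'\in F\}\ \cup\ \{a\in F,\ \xi=1\}\ \cup\ \{a'\in F,\ u\le\tau\}.$$
Property (E1) is immediate. Condition on $(a,a')$, and suppose the bit has mean $p$. The probability of $\Gamma F$ is then
$$\begin{cases}1&\text{if }a\in F,\ a'\in F,\\ p&\text{if }a\in F,\ a'\notin F,\\ \tau&\text{if }a\notin F,\ a'\in F,\\ 0&\text{otherwise.}\end{cases}\tag{9}$$

To check (E2), note that (9) is at least $p\,1_F(a)+\tau1_F(a')$ whenever $p\le\alpha$. Hence
$$\nu_h(\Gamma F)\ge\sum_{a\in F}\big[(P(a)-\tau G(a))\,r_h(\{a\})+\tau G(a)\big]\ge\sum_{a\in F}P(a)\,r_h(\{a\}).$$
For $F\ne\mathcal A$, the last sum is $\mathrm{Bel}_h(F)$, because the manifest set is a singleton or all of $\mathcal A$. For $F=\mathcal A$, we have $\Gamma F=\Omega$.

To check (E3), write $\kappa=\kappa(\{a\})$ and put
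$$\bar\beta(a):=\alpha(\alpha+\tau\kappa)=\alpha\big(1-\tau(1-\kappa)\big).$$
Since $(\tau+\alpha\kappa)(\alpha+\tau\kappa)=\kappa+\alpha\tau(1-\kappa)^2\ge\kappa$, we have $\beta(\kappa)\le\bar\beta(a)\le\alpha$. Under $\nu'$, expression (9) is therefore at most
$$\bar\beta(a)1_F(a)+(1-\bar\beta(a))1_F(a').$$
Also $G(a)(1-\kappa)=0$ and $P(a)(1-\kappa)=(P(a)-R(a))_+$. It follows that
$$W(a)\bar\beta(a)=P(a)-\tau G(a)-\tau(P(a)-R(a))_+.$$
These numbers sum to $1-\tau(1+\Delta)$. Using the independence of $a$ and $a'$,
$$\begin{aligned}\nu'(\Gamma F)&\le P(F)-\tau G(F)-\tau\sum_{a\in F}(P(a)-R(a))_++\tau(1+\Delta)G(F)\\&=P(F)+\tau\big(R(F)-P(F)\big).\end{aligned}$$
This is (E3) with $\eta=\tau$.

*Set-based observations.* Set $\alpha:=1/2$. Let $M'\le M$ be the number of non-empty connected subsets of $\mathcal A$. Take $V=(K,u)$, where $K$ is uniform among these subsets and $u$ is independent and uniform on $[0,1]$. Put $b(V):=K$.

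Let $\operatorname{comp}(F)$ be the set of connected components of the subgraph induced by $F$. Define $\Gamma\mathcal A:=\Omega$ and, for $F\ne\mathcal A$,
$$\Gamma F:=\Big\{u\le P(F)+\tau\big(\xi-\tfrac12\big)1_{\{K\in\operatorname{comp}(F)\}}\Big\}.$$
The threshold increases with $\xi$ and is within $\tau/2$ of $P(F)$. A strict enlargement of $F$ raises $P(F)$ by at least $\tau$. This proves (E1).

Properties (E2) and (E3) are trivial for $F=\emptyset$ and $F=\mathcal A$. For any other $F$, the threshold lies in $[0,1]$. If the bit has conditional mean $p(K)$, the probability of $\Gamma F$ is
$$P(F)-\frac\tau{M'}\sum_{K\in\operatorname{comp}(F)}\big(\tfrac12-p(K)\big).\tag{10}$$

First take $p(K)=r_h(K)/2$. Since $P(K)\ge\tau$, expression (10) is at least
$$P(F)-\sum_{K\in\operatorname{comp}(F)}P(K)(1-r_h(K))=\sum_{K\in\operatorname{comp}(F)}\mathrm{Bel}_h(K)=\mathrm{Bel}_h(F).$$
The last equality holds because a connected manifest set inside $F$ lies in exactly one component. This proves (E2).

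Next take $p(K)=\kappa(K)/(1+\kappa(K))$. Then
$$\tfrac12-p(K)\ge\frac{1-\kappa(K)}4\ge\frac{(P(K)-R(K))_+}4.$$
Expression (10) is thus at most
$$P(F)-\frac\tau{4M}\sum_{K\in\operatorname{comp}(F)}(P(K)-R(K))_+\le P(F)+\eta\big(R(F)-P(F)\big).$$
This proves (E3). ■

**Proof [Theorem 3]** The upper bound follows from $\mathcal I\subseteq\mathcal B$. For the lower bound, we treat the two terms of (2) separately. Let $R\in\mathcal B$ attain the term in question, and put $t_j:=R_j(x_j)/P_j(x_j)\ge\rho$. Let $S\in\mathcal I$ be given by (5).

For the second term, concavity of the logarithm gives
$$\ln\frac{S(x)}{P(x)}=\sum_j\ln(1-\eta+\eta t_j)\ge\eta\ln\frac{R(x)}{P(x)}\ge\rho\eta\ln\frac{R(x)}{P(x)}.$$

For the first term, observe that replacing one factor $R_j$ by $P_j$ keeps $R$ in $\mathcal B$. Indeed, for every box $B$,
$$\mathrm{Bel}(B)=\mathbb E\prod_i\mathrm{Bel}_{i,H}(B_i)\le P_j(B_j)\,\mathbb E\prod_{i\ne j}\mathrm{Bel}_{i,H}(B_i)\le P_j(B_j)\prod_{i\ne j}R_i(B_i).$$
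Since $R$ minimizes $R(x)$ over $\mathcal B$, it follows that $t_j\le1$ for all $j$. For $t\in[\rho,1]$,
$$-\ln(1-\eta+\eta t)\ge\eta(1-t)\ge\eta t\ln(1/t)\ge\rho\eta\ln(1/t).$$
Summing over $j$ proves the bound for the first term. The statement about tests follows from Lemma 1(a). ■

**Proof [Corollary 4]** Suppose that a box $B$ has proper sides exactly at the indices in $T$. Then $\mathrm{Bel}(B)=P(B)\Pr(T\subseteq J)$. The ratio $P_j(B_j)/R_j(B_j)$ is maximized by a singleton. So $R\in\mathcal B$ exactly when the numbers
$$y_j:=\max_a\ln\frac{P_j(a)}{R_j(a)}\ge0$$
are feasible for the linear program.

The first term of $\gamma_{\mathcal B}(x)$ is therefore at most $w$. It equals $w$: for an optimal $y$, set $R_j(x_j)=e^{-y_j}P_j(x_j)$ and give the released mass to another value.

For the second term, let $R\in\mathcal B$ and put $\theta:=P_j(x_j)\ge\tau$. Then
$$R_j(x_j)\le1-e^{-y_j}(1-\theta)\le\theta+y_j(1-\theta).$$
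Hence $\ln(R_j(x_j)/\theta)\le y_j(1-\tau)/\tau$. It follows that $w\le\gamma_{\mathcal B}(x)\le w/\tau$. Now apply Theorem 3. ■

**Proof [Theorem 5]** Fix a class. Membership in $\mathcal N$ means that $R_j(a)\ge\mathrm{Bel}_j(\{a\})$ for all $j,a$. Any such marginal $R_j$ can be realized by filling entry $j$, when it is missing, with an independent draw proportional to $R_j(a)-\mathrm{Bel}_j(\{a\})$.

(a) If the $O_j$ are independent, filling all entries in this way produces independent coordinates. Hence $\mathcal I=\mathcal N$.

Conversely, suppose the cautions always agree. Each term of (2) is at least as large for $\mathcal N$ as for $\mathcal I$, so the terms agree separately. The unique maximizer $R^x$ of $R(x)$ over $\mathcal N$ has $R^x_j(a)=\mathrm{Bel}_j(\{a\})$ for all $a\ne x_j$. Thus $R^x\in\mathcal I$, for every $x$ and every class.

Let $X'\in O$ have law $R^x$. For $a\ne x_j$, the event $O_j=\{a\}$ implies $X'_j=a$, and the two events have equal probability. They therefore coincide almost surely. Given $T$ and values $(a_j)_{j\in T}$, choose $x$ with $x_j\ne a_j$ on $T$. Independence of the coordinates of $X'$ gives
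$$\Pr(O_j=\{a_j\}\text{ for all }j\in T)=\prod_{j\in T}\Pr(O_j=\{a_j\}).$$
The constant function and the indicators of the events $O_j=\{a\}$ span all functions of $O_j$. Hence the $O_j$ are independent.

(b) Take $R\in\mathcal N$ and one index $j$. Fill entry $j$ as above, and give every other entry its true latent value. By separability, $O_j$ is independent of $(X_i)_{i\ne j}$. The law obtained from $P$ by replacing $P_j$ with $R_j$ is therefore in $\mathcal I$.

Each term of $\gamma_{\mathcal N}$ is a sum of $k$ single-feature contributions. The corresponding term of $\gamma_{\mathcal I}$ is at least the largest of them. This proves the inequality.

For tightness, take uniform binary features and blank each record with probability $\varepsilon$. Then $\gamma_{\mathcal N}=k\ln\frac{1+\varepsilon}{1-\varepsilon}$. By Corollary 4, $\gamma_{\mathcal I}\le2\ln\frac1{1-\varepsilon}$. The ratio of these two expressions tends to $k$ as $\varepsilon\to0$. ■

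**Proof [Proposition 6]** Let $k\ge2$ and $P_j(1)=\tau$. Hide exactly one entry, chosen uniformly. Put $R_j(1):=\tau+(1-\tau)/k$, so that $R_j\ge(1-1/k)P_j$. Since
$$\Pr(T\subseteq J)=1-|T|/k\le(1-1/k)^{|T|},$$
we have $R\in\mathcal B$.

Every $S\in\mathcal I$ satisfies $S(\mathbf 1)\le\Pr(\mathbf 1\in O)=\tau^{k-1}$. So (5) implies $(\tau+\eta(1-\tau)/k)^k\le\tau^{k-1}$, that is,
$$\eta\le\frac{\tau\,k(\tau^{-1/k}-1)}{1-\tau}.$$
Let $k\to\infty$. ■

**Proof [Proposition 7]** Class $c'$ contributes zero to every caution. In class $c''$, a record containing a zero always displays one. So $\Pr(\mathbf 1\in O)=2^{-k}$, and no $S\in\mathcal I$ has $S(\mathbf 1)>2^{-k}$. Hence $\gamma_{\mathcal I}(\mathbf 1)=0$.

Consider a box $B$ that fixes $t\ge1$ entries. We claim that
$$\mathrm{Bel}(B)\le P(B)(1-\varepsilon/2)^t.$$
At most one entry is protected. For $t\ge2$, the $t$ entries are therefore all visible with conditional probability at most $(1-\varepsilon)^{t-1}\le(1-\varepsilon)^{t/2}\le(1-\varepsilon/2)^t$.

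For $t=1$, an entry equal to 1 is never protected. An entry equal to 0 is protected with probability $\mathbb E[1/(1+L)]$, where $L$ is binomial with parameters $k-1$ and $1/2$. This equals $2(1-2^{-k})/k\le1/2$. The entry is thus hidden with probability at least $\varepsilon/2$, which proves the claim.

Consequently, the product law with $R_j(1)=(1+\varepsilon/2)/2$ belongs to $\mathcal B$. This gives the bound on $\gamma_{\mathcal B}$. For any $\eta>0$, the law $S$ in (5) has $S(\mathbf 1)>2^{-k}$, so $S\notin\mathcal I$. ■

**Proof [Proposition 8]** The constraint with $T=\{1,\dots,k\}$ gives $w\le\ln(1/p)$. Corollary 4 then proves the first claim.

Now consider the MP that always hides entries independently with probability $\varepsilon$. By Theorem 5(a), it has $\gamma_{\mathcal I}=\gamma_{\mathcal N}\ge\lambda$. By Lemma 1(a), a $\delta$-reliable test declares dominance under this MP with probability at most $\delta$. The two MPs can be coupled so that each record differs with probability at most $p$. The laws of the two learning sets are therefore within $Np$ in total variation. ■
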